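# How Many Units Can Stay Focal? A Sharp Threshold for Randomization Tests of Heterogeneous Effects under Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomization test of constant direct effects can impute outcomes only for *focal* units, whose exposure is the same under the observed and the reference assignment. We ask how many such units there can be. For a random network with $N$ units and mean degree $d$, with exposure equal to the number of treated neighbors, the threshold is $2N/\log_2 d$. Below it, exposures can be held fixed while the focal units' own treatments are thoroughly re-randomized. Above it, every reference assignment is a near copy of the observed one, even if focal units vary across assignments. We obtain the local power envelope of all conditional randomization tests of heterogeneity, and attain it with a finite-sample valid test that does not know the effect size. Among reference distributions that are stable under a change of one treatment, the best sample size has order $N\log d/d$ for prespecified focal units and $N/\sqrt d$ for varying ones.

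*JEL Classification:* C12, C14, C21

## 1. Introduction

In a network experiment, a unit's outcome may depend on its own treatment and on its exposure to the treatments of its neighbors. The hypothesis of a constant direct effect says what happens when the first changes and the second does not. A randomization test therefore needs reference assignments that change the treatments of many units while preserving their exposures. These requirements conflict, since each unit's treatment is part of its neighbors' exposures.

Conditional randomization tests resolve the conflict by fixing a set of focal units and restricting the reference assignments (Aronow, 2012; Athey, Eckles and Imbens, 2018; Basse, Feller and Toulis, 2019; Puelz et al., 2022). Owusu (2023), who studies tests of heterogeneous effects, argues that this leaves too few units or assignments when exposure takes many values. In particular, he sets aside the "naive" method, which holds fixed the exposure of every unit relevant to the null. He instead redraws the assignment and uses whichever units happen to keep their exposure. Zhong (2024) also lets the focal units vary.

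This raises a question that, to our knowledge, has not been studied: *how many units can keep their exposure before the assignment is frozen, and what is gained by letting them vary?* We answer it for the number of treated neighbors, which is Owusu's multi-valued example, on a random network whose mean degree $d$ grows at an arbitrarily slow rate. There are three contributions.

First, we find a sharp threshold at $m=2N/\log_2 d$ focal units. The upper bound covers every reference assignment, however it is chosen. The threshold is attained by a focal set chosen without looking at the network. By comparison, focal sets of mutually non-adjacent units have at most $(2+o(1))N\log d/d$ members, and an independent redraw preserves about $N/\sqrt{\pi d}$ exposures.

Second, we determine the best local power of a conditional randomization test. If the null concerns exposure values of total probability $q$, the effective sample size is $\min\{Nq,m\}$. A modified naive method attains it. For a single central exposure value, this method is asymptotically as powerful as any valid test against the alternatives we consider.

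Third, we identify what varying focal units achieve. We call a reference distribution stable if changing one observed treatment moves it by a bounded amount. With all exposure values pooled, the largest number of focal units that change treatment has the following order.

| | Stable reference distributions | All reference distributions |
|---|---|---|
| Prespecified focal units | $N\log d/d$ | $N/\log d$ |
| Varying focal units | $N/\sqrt d$ | $N/\log d$ |

The closest statistical results are those of Puelz et al. (2022), who bound power in terms of the size of a given biclique, and Guo, Toulis and Wang (2026), who study biclique sizes when data are missing completely at random. Neither determines the sizes that a network permits. Kandiros, Harshaw and Sävje (2026) develop a minimax theory for estimation under arbitrary neighborhood interference, a model in which distinct sets of treated neighbors are distinct exposures.

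The number $m$ comes from coin weighing (Erdős and Rényi, 1963): each focal unit "weighs" the treatments of its neighbors. Thresholds for recovery from random weighings appear in El Alaoui et al. (2016) and Scarlett and Cevher (2017), and all-or-nothing transitions for related channels in Niles-Weed and Zadik (2021). Our counting arguments follow that literature. The new difficulty is that we need the treatments of *the focal units themselves* to remain random. These units are a vanishing fraction of the population and may be selected by the assignment, so results about a typical coin do not apply to them.

Section 2 gives the framework, Section 3 the threshold and the optimal test, and Section 4 the results on stability. Section 5 concludes. Proofs are in the Appendix.

**Notation.** We write $[N]=\{1,\dots,N\}$, $|t-t'|$ for Hamming distance, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Logarithms are natural unless a base is shown. An event holds *with high probability* (w.h.p.) if its probability tends to one. Positive constants $c,C$ do not depend on $N$ or $d$ and may change between lines.

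## 2. Framework

### 2.1 Setup

The network has a symmetric adjacency matrix $A$ with zero diagonal. Under assignment $t\in\{0,1\}^N$, unit $i$ has exposure
$$\pi_i(t)=\sum_j A_{ij}t_j$$
and outcome $Y_i(t_i,\pi_i(t))$. The observed assignment $T$ is uniform on $\{0,1\}^N$ and independent of $A$. We write $\sigma_i=2T_i-1$, and use the same convention for other assignments.

**Assumption 1 (Network).** Edges are independent with probability $\rho=d/N$, where $d\to\infty$ and $d=o(N)$.

The null will concern a set $\Pi_0$ of exposure values.

**Assumption 2 (Exposure Values).** Either $\Pi_0=\mathbb Z$, or $\Pi_0$ is a nonempty set of integers within $M\sqrt d$ of $d/2$, for a constant $M$.

Define
$$q=\Pr(\pi_i(T)\in\Pi_0),\qquad m=\frac{2N}{\log_2 d},\qquad n^*=\min\{Nq,\,m\}.$$
Thus $d^{m/2}=2^N$. When $\Pi_0$ is a single value, $q\asymp d^{-1/2}$.

### 2.2 The Testing Problem

We test
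$$H_0:\quad Y_i(1,x)-Y_i(0,x)=\tau\quad\text{for some }\tau\in\mathbb R,\text{ all }x\in\Pi_0\text{ and all }i\in[N].$$
For a single value, this is the main null of Owusu (2023). For $\Pi_0=\mathbb Z$, it is his null of constant direct effects. When $t$ is observed, $H_0$ allows imputation under $t'$ only within
$$\mathcal U(t,t')=\{i:\pi_i(t)=\pi_i(t')\},$$
which is the union of Owusu's focal sets over exposure values.

**Definition 1 (Conditional Test).** A conditional test draws $\mathcal C=(\mathcal U,\mathcal T)$ from a distribution that depends only on $(A,T)$. Here $T\in\mathcal T$, and each $i\in\mathcal U$ has one exposure, belonging to $\Pi_0$, throughout $\mathcal T$. The test rejects with probability $\varphi(A,\mathcal C,T,(Y_i)_{i\in\mathcal U})$. It has level $\alpha$ if $\mathbb E[\varphi\mid A,\mathcal C]\le\alpha$ for all potential outcomes satisfying $H_0$.

This class contains the conditioning mechanisms of Basse, Feller and Toulis (2019), the biclique method, and the intersection method of Zhang and Zhao (2023), with any test statistic.

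The next example shows why it is not enough to count reference assignments.

**Example 1.** On a complete graph, $\pi_i(t)=\sum_jt_j-t_i$. Fix the exposures of a small set of units that contains both treatments. Typically, exponentially many assignments remain. However, all of them give the focal units their observed treatments, so there is nothing to re-randomize.

## 3. The Testing Procedure: Randomization Inference

### 3.1 The Number of Focal Units

We begin with a limit that applies to fixed and varying focal units alike.

**Theorem 1 (Freezing above the Threshold).** *Suppose Assumption 1 holds, and fix $\gamma>0$. W.h.p., every $t'\in\{0,1\}^N$ with $|\mathcal U(T,t')|\ge(1+\gamma)m$ satisfies*
$$|T-t'|<\frac{N\log^3d}{d}.$$

To approach this limit, we make two changes to the naive method. We set some units aside in advance. We also forbid new units from acquiring a relevant exposure, so that the reference sets partition the assignments.

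> **Procedure 1.** Fix $\gamma\in(0,1)$.
>
> 1. Choose a nonrandom set $V\subset[N]$ of size $\lfloor(1-\gamma)n^*/q\rfloor$.
> 2. Let $\mathcal S(t)=\{i\in V:\pi_i(t)\in\Pi_0\}$ and
> $$\mathcal T(t)=\{t':\mathcal S(t')=\mathcal S(t),\ \pi_i(t')=\pi_i(t)\text{ for all }i\in\mathcal S(t)\}.$$
> 3. For each $\tau'\in\mathbb R$, put $r_i=Y_i-\tau'T_i$. Let $\omega_a$ be the empirical variance of the $r_i$ over $\{i\in\mathcal S(T):t'_i=a\}$. Set $z(t',\tau')=\log(\omega_1/\omega_0)$, or zero if this is undefined.
> 4. Let $p(\tau')$ be the fraction of $t'\in\mathcal T(T)$ with $z(t',\tau')\ge z(T,\tau')$. Reject if $\sup_{\tau'}p(\tau')\le\alpha$.

**Proposition 1 (Finite Sample Validity).** *Procedure 1 is a conditional test of level $\alpha$ for every $N$ and every network.*

The next result shows that the obstruction in Example 1 is absent all the way up to the threshold.

**Theorem 2 (Re-randomization below the Threshold).** *Suppose Assumptions 1 and 2 hold, and draw $T'$ uniformly from $\mathcal T(T)$. Then*
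$$|\mathcal S(T)|=(1-\gamma+o_p(1))\,n^*,$$
*and each of the four values of $(T_i,T'_i)$ is taken by a fraction $1/4+o_p(1)$ of the units in $\mathcal S(T)$.*

For a single exposure value, order $N/\sqrt d$ units are relevant to the null. An independent redraw keeps only order $N/d$ of them. Theorem 2 keeps a fraction $1-\gamma$ of them, and still changes the treatments of half of those kept.

### 3.2 Optimal Power

Consider the local alternatives
$$Y_i(a,x)=\tau a+e^{\theta(2a-1)}\varepsilon_i(x),\qquad \theta=\frac{h}{\sqrt{2n^*}},\quad h>0. \tag{1}$$
The processes $\varepsilon_i(\cdot)$ are independent across units and independent of $(A,T)$. Each $\varepsilon_i(x)$ is standard normal, with arbitrary dependence across $x$. The unit effect is $\tau+(e^{2\theta}-1)Y_i(0,x)$, which is the form of heterogeneity in Owusu's simulations. Power is averaged over $A$, $T$ and $\varepsilon$.

**Theorem 3 (Power Envelope).** *Suppose Assumptions 1 and 2 hold, and let $\alpha\in(0,1/2)$. Under (1):*

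*(i) The power of Procedure 1 converges to $\Phi(h\sqrt{1-\gamma}-z_\alpha)$.*

*(ii) Every sequence of level-$\alpha$ conditional tests has power at most $\Phi(h-z_\alpha)+o(1)$, even if $\tau$ is known. If $Nq\le m$, the same bound holds for all level-$\alpha$ tests.*

Letting $\gamma\to0$ slowly attains the envelope. With all exposure values pooled, the best conditional test therefore has efficiency $(2+o(1))/\log_2d$ relative to a test that uses all $N$ units.

In this Gaussian model, maximizing the p-value over the whole real line costs nothing asymptotically. The confidence-interval step of Berger and Boos (1994), used by Ding, Feller and Miratrix (2016) and Owusu (2023), is not needed here.

The procedures of Owusu and Zhong are not conditional tests in the sense of Definition 1. Theorem 1 limits their focal sets, but we make no claim about their power when $Nq>m$.

## 4. Limits on Implementation

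Procedure 1 requires sampling from $\mathcal T(T)$, and we do not know how to do this in polynomial time. We now ask what simpler reference distributions can achieve, pooling all exposure values. Stability is a standard restriction in related search problems (Gamarnik et al., 2022). It is not a bound on running time.

**Definition 2 (Sensitivity).** Let $T'\sim K(\cdot\mid T)$, where the kernel $K$ may depend on $A$. It has sensitivity at most $L$ if, whenever $|t-\tilde t|=1$, the distributions $K(\cdot\mid t)$ and $K(\cdot\mid\tilde t)$ have a coupling with expected Hamming distance at most $L$.

An independent redraw has $L=0$. Redrawing the treatments of a prespecified set has $L\le1$. Let $F=\{i:T_i\ne T_i'\}$, and let $\operatorname{ind}(A)$ be the largest size of a set of mutually non-adjacent units.

**Theorem 4 (Stable Reference Distributions).** *Suppose Assumption 1 holds with $d\le N^{1/3}$. W.h.p. the network is such that, for every $L$ and every kernel of sensitivity at most $L$, the following hold.*

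*(i) If a set $U$, depending only on $A$, always satisfies $U\subset\mathcal U(T,T')$, then*
$$\mathbb E\big[\,|F\cap U|\ \big|\ A\big]\le(1+6L)\operatorname{ind}(A).$$

*(ii) With varying focal units,*
$$\mathbb E\big[\,|F\cap\mathcal U(T,T')|\ \big|\ A\big]\le121\,N\sqrt{\frac{1+L}{d}}.$$

For bounded $L$, both orders are attained. Redrawing a largest independent set gives $\operatorname{ind}(A)/2$, and $\operatorname{ind}(A)=(2+o_p(1))N\log d/d$ (Frieze, 1990). Writing $d_i$ for the degrees, an independent redraw gives
$$\frac12\sum_i\binom{2d_i}{d_i}4^{-d_i}=(1+o_p(1))\frac{N}{2\sqrt{\pi d}}.$$
Thus the redraw underlying the methods of Owusu and Zhong is order-optimal among stable schemes. It improves on every stable scheme with prespecified focal units by a factor of order at least $\sqrt d/\log d$.

Rejection sampling does little to close the gap to $m$. By Lemma 1 below, an independent redraw has at least $k$ focal units with probability at most $e^{-N/8}+(CN/(k\sqrt d))^k$. Hence w.h.p. none of $e^{cN/\sqrt d}$ proposals has more than $CN/\sqrt d$ focal units.

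## 5. Conclusion

On a random network, $2N/\log_2d$ exposures can be held fixed before the assignment freezes, and this number determines the best power of a conditional test. Varying the focal units does not raise the threshold. It does give a large gain when the reference distribution must be stable.

The results are asymptotic in the degree, and the error terms in the proofs vanish slowly. They also need an assumption on the network: cliques behave as in Example 1, while a forest has an independent set containing half its units. The main open problem is whether Procedure 1 can be sampled efficiently.

## Appendix: Lemmas and Main Proofs

Throughout, $N$ is large and $\iota=\sqrt{-1}$. We use three standard facts.

**(F1)** Let $B$ be a sum of $l$ independent Bernoulli$(\rho)$ variables with fixed signs, where $\rho\le1/2$. Then $|\mathbb Ee^{\iota\xi B}|\le e^{-c\rho l\xi^2}$ for $|\xi|\le\pi$. By Fourier inversion,
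$$\Pr(B=x)\le \frac{C}{\sqrt{1+\rho l}},\qquad |\Pr(B=x)-\Pr(B=x-1)|\le \frac{C}{1+\rho l}.$$

**(F2)** Let $B$ be binomial with success probability $o(1)$ and mean $d/2+o(\sqrt d)$. By the local limit theorem, $\Pr(B+b\in\Pi_0)=(1+o(1))q$ for $b\in\{0,1\}$. If $\Pi_0$ is finite, then $q\asymp|\Pi_0|/\sqrt d$.

**(F3)** Suppose nonnegative functions $f_l$ depend on independent variables, each of which enters at most two of them. Then $\mathbb E\prod_l f_l\le\prod_l(\mathbb Ef_l^2)^{1/2}$ (Finner, 1992). Applied to exponential moments, this shows that a sum of at most $N$ functions with values in $[-1,1]$ and this dependence structure deviates from its mean by more than $\delta N$ with probability at most $2e^{-\delta^2N/4}$.

**Lemma 1.** *If $v\in\{-1,0,1\}^N$ has $s\ge1$ nonzero entries and $S\subset[N]$, then*
$$\Pr\big((Av)_i=0\text{ for all }i\in S\big)\le\big(C/(\rho s)\big)^{|S|/2}.$$

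*Proof.* Take the units of $S$ in turn, revealing their edges to the support of $v$. A unit outside the support has $s$ unrevealed pairs. By (F1), its equation holds with conditional probability at most $C(\rho s)^{-1/2}$.

The $l$-th unit inside the support has $s-l$ unrevealed pairs, and $1+\rho(s-l)\ge\rho(s-l+1)$. Multiply the conditional probabilities and use $s(s-1)\cdots(s-k+1)\ge(s/e)^k$ for $k\le s$. ∎

Fix $\gamma\in(0,1)$. Call a nonrandom set $V$ *admissible* if $|V|\le(1-\gamma)N$ and $n:=q|V|$ satisfies $n\to\infty$ and $n\le(1-\gamma)m$. The set in Procedure 1 is admissible, and remains so after two units are deleted. In Lemmas 2–4, $V$ is any admissible set, $\mathcal S$ and $\mathcal T$ are defined from it, and $T'$ is uniform on $\mathcal T(T)$. Given $A$ and $\mathcal T(T)$, the assignments $T$ and $T'$ are independent and identically distributed.

**Lemma 2.** *(i) $|\mathcal S(T)|/n\to1$ in probability. This part requires only $n\to\infty$.*

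*(ii) $\mathbb E\big(\sum_{j\in\mathcal S(T)}\sigma_j\big)^2\le Cn$.*

*(iii) For $i\notin V$, $\mathbb E\big(\sum_{j\in\mathcal S(T)}A_{ij}\sigma_j\big)^2=o(d)$.*

*Proof.* Put $I_j=\mathbb I\{\pi_j(T)\in\Pi_0\}$. W.h.p. the number treated is within $\sqrt N\rho^{-1/4}$ of $N/2$. Given such a $T$ and $A_{jk}$, the variables $I_j,I_k$ are independent, with means $(1+o(1))q$ by (F2). Chebyshev's inequality gives (i).

For distinct $i,j,k$, condition on $A_{ij},A_{ik},A_{jk}$ and on all treatments except $T_j,T_k$. If $A_{jk}=0$, then $I_jI_k$ does not depend on $\sigma_j$, so $\sigma_j\sigma_kI_jI_k$ has mean zero.

If $A_{jk}=1$, then $\pi_j=T_k+B_j$ and $\pi_k=T_j+B_k$, with $T_j,T_k,B_j,B_k$ independent. The mean factors as $\mathbb E[\sigma_kI_j]\,\mathbb E[\sigma_jI_k]$, and
$$2\,\mathbb E[\sigma_kI_j]=\Pr(B_j+1\in\Pi_0)-\Pr(B_j\in\Pi_0).$$
This vanishes if $\Pi_0=\mathbb Z$. Otherwise, (F1) and (F2) bound its absolute value by $C|\Pi_0|/d\le Cq/\sqrt d$, unless fewer than $N/4$ of the other units are treated. That exception has probability at most $e^{-cN}=o(q^2/d)$. Therefore
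$$\big|\mathbb E[\sigma_j\sigma_kI_jI_k\mid A_{ij},A_{ik}]\big|\le C\rho q^2/d=Cq^2/N.$$

The moment in (ii) is thus at most $n+Cn^2/N$. By (F2), $\mathbb E[A_{ij}I_j]\le2\rho q$. The moment in (iii) is therefore at most $2\rho n+C\rho^2n^2/N$, which is $o(d)$ because $n=o(N)$. ∎

The next lemma transfers exponentially unlikely events from independent assignments to the pair $(T,T')$. It is a planting argument in the spirit of Achlioptas and Coja-Oghlan (2008).

**Lemma 3.** *For each $S\subset V$, let $\mathcal B_S$ be a set of triples $(A,t,t')$ that involves only edges with both ends outside $S$. Suppose each $\mathcal B_S$ has probability at most $Ce^{-c_1N}$ when $t,t'$ are uniform and $A,t,t'$ are independent. Then there are $\eta>0$ and an event $\mathcal G$, determined by $\mathcal T(T)$ and the edges incident to $V$, such that*
$$\Pr(\mathcal G)\to1,\qquad \Pr\big(\mathcal G,\ (A,T,T')\in\mathcal B_{\mathcal S(T)}\big)\le e^{-\eta N}.$$

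*Proof.* Let $3\eta=\min\{c_1,\gamma/6\}$ and
$$\mathcal G=\Big\{|\mathcal S(T)|\le(1-\gamma/2)m,\quad|\mathcal T(T)|\ge2^Nd^{-|\mathcal S(T)|/2}e^{-\eta N}\Big\}.$$
The first condition holds w.h.p. by Lemma 2(i).

Given $A$, a cell of the partition is labelled by a set $S$ and the exposures on $S$. Put $r=\sqrt d\log d$. W.h.p. the observed label satisfies $\sum_{i\in S}|\pi_i-\lfloor d/2\rfloor|\le|S|r$. This follows from Assumption 2 if $\Pi_0$ is finite, and from Markov's inequality otherwise. For $|S|\le m$, the number of such exposure vectors is at most
$$e^{|S|}\Big(\sum_{x\in\mathbb Z}e^{-|x|/r}\Big)^{|S|}\le(3er)^{|S|}\le d^{|S|/2}e^{o(N)}.$$
There are $e^{o(N)}$ sets with $|S|\le m$. A cell violating the second condition has probability less than $d^{-|S|/2}e^{-\eta N}$. Summing over labels gives $\Pr(\mathcal G)\to1$.

Choose $\delta>0$ so that a Hamming ball of radius $\delta N$ has at most $2^{\gamma N/4}$ points. On $\mathcal G$, the cell has at least $2^{\gamma N/2}e^{-\eta N}$ points. Hence
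$$\Pr(\mathcal G,\ |T-T'|<\delta N)\le2^{-\gamma N/4}e^{\eta N}\le e^{-2\eta N}.$$

The remaining probability is at most
$$\sum_{S\subset V,\,|S|\le m}\ \sum_{|t-t'|\ge\delta N}4^{-N}d^{|S|/2}e^{\eta N}\,\Pr{}_A\Big((A(t-t'))_S=0,\ (A,t,t')\in\mathcal B_S\Big).$$
The two events involve disjoint sets of edges, so they are independent. By Lemma 1, the sum is at most
$$\sum_{|S|\le m}(C/\delta)^{|S|/2}\,e^{\eta N}\,Ce^{-c_1N}\le e^{-2\eta N+o(N)}.\qquad∎$$

**Lemma 4.** *Let $X_l=\pi_l(T)-\pi_l(T')$. For each fixed $u\in\mathbb R$,*
$$\frac1{N-|V|}\sum_{l\notin V}\sigma_l\sigma'_l\,e^{\iota uX_l/\sqrt d}\to0\quad\text{in probability}.$$

*Proof.* Let $f$ be the cosine or the sine. For $S\subset V$, $v=t-t'$ and $l\notin V$, put
$$f_l=f\Big(ud^{-1/2}\sum_{j\notin S}A_{lj}v_j\Big).$$
Fix $\delta>0$ and let $\mathcal B_S=\{|\sum_{l\notin V}\sigma_l\sigma_l'f_l|>3\delta N\}$.

Take $A,t,t'$ independent. Given $t,t'$, (F3) puts the sum within $\delta N$ of its mean, except with probability $2e^{-\delta^2N/4}$. If an independent Bernoulli$(\rho)$ loop were added at each unit, all the $f_l$ would have the same conditional mean. Their actual means are within $|u|\rho/\sqrt d=o(1)$ of that common value. Also, $|\sum_{l\notin V}\sigma_l\sigma'_l|\le\delta N$ except with probability $2e^{-\delta^2N/2}$. So Lemma 3 applies. For the pair $(T,T')$, with $S=\mathcal S(T)$, it gives $\sum_{l\notin V}\sigma_l\sigma'_lf_l=o_p(N)$.

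The part of $X_l$ omitted from $f_l$ is
$$\frac12\sum_{j\in\mathcal S(T)}A_{lj}\sigma_j-\frac12\sum_{j\in\mathcal S(T')}A_{lj}\sigma'_j.$$
Its mean absolute value is $o(\sqrt d)$ by Lemma 2(iii). Since $f$ is Lipschitz and $N-|V|\ge\gamma N$, the claim follows. ∎

### Proof of Theorem 1

Fix $T$ and let $k=\lceil(1+\gamma)m\rceil$, so that $\binom Nk\le(C\log d)^k$. By Lemma 1, a given $t'$ at distance $s$ has at least $k$ focal units with probability at most $(C\log^2d/(\rho s))^{k/2}$.

Assignments with $s\ge N/\log^2d$ contribute at most
$$2^N(C\log^4d/d)^{k/2}\le2^{-\gamma N+o(N)}.$$
The number of assignments with $s<N/\log^2d$ is at most $(e\log^2d)^{N/\log^2d}=e^{o(k)}$. Those among them with $s\ge N\log^3d/d$ contribute at most $e^{o(k)}(C/\log d)^{k/2}$. Both bounds tend to zero. ∎

### Proof of Proposition 1

The sets $\mathcal T(t)$ partition $\{0,1\}^N$, and $T$ is uniform on its cell. At the true $\tau$, we have $r_i=Y_i(0,\pi_i(T))$ for $i\in\mathcal S(T)$, which is constant on the cell. Hence $p(\tau)$ is a valid conditional p-value, and the supremum is at least as large. ∎

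### Proof of Theorem 2

By Lemma 2(i) and (ii), applied to both $T$ and $T'$, it suffices to show that $\sum_{i\in\mathcal S(T)}\sigma_i\sigma'_i=o_p(n)$. Put $\mu_{ij}=\mathbb E[\sigma_i\sigma_j\mid A,\mathcal T(T)]$. Then
$$\mathbb E\Big(\sum_{i\in\mathcal S(T)}\sigma_i\sigma_i'\Big)^2=\mathbb E\sum_{i,j\in\mathcal S(T)}\mu_{ij}^2.$$
The diagonal contributes $n$. By symmetry, it remains to prove, for one pair of distinct units $i,j\in V$, that
$$\mathbb E\big[|\mu_{ij}|\,\mathbb I\{i,j\in\mathcal S(T)\}\big]=o(q^2). \tag{2}$$

*Step 1: release the two exposures.* As in the cavity method, let $\mathcal T^-$ be the partition defined by $V^-=V\setminus\{i,j\}$. Draw $\tilde T$ uniformly from $\mathcal T^-(T)$, and let $\mathcal F$ be generated by $A$ and $\mathcal T^-(T)$. Define
$$a_{xy}=\big|\mathbb E[\sigma_i\sigma_j\mathbb I\{\pi_i(T)=x,\ \pi_j(T)=y\}\mid\mathcal F]\big|.$$
When the two exposures are $x,y\in\Pi_0$, the cell $\mathcal T(T)$ is the part of $\mathcal T^-(T)$ with those exposures. The left side of (2) therefore equals $\sum_{x,y\in\Pi_0}\mathbb Ea_{xy}$. We will show that
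$$\sup_{x,y}\mathbb Ea_{xy}=o(1/d). \tag{3}$$
For finite $\Pi_0$, (2) then follows from (F2). For $\Pi_0=\mathbb Z$, the terms with $x,y$ within $b\sqrt d$ of $d/2$ sum to $o(1)$ for each fixed $b$. The others sum to at most $C/b^2$ by Chebyshev's inequality, so (2) follows again.

*Step 2: discard atypical cells.* Let $R=[N]\setminus V$, so that $|R|\ge\gamma N$. Apply Lemma 3 to $V^-$ and the event that two assignments differ on fewer than $\gamma N/4$ units of $R$. This gives $\eta>0$ and $\mathcal G\in\mathcal F$.

Call the edges between $\{i,j\}$ and $R$ *fresh*. None is incident to $V^-$. They are therefore independent of $T$, $\tilde T$, $\mathcal G$ and all other edges, jointly. At least $\gamma N/4$ units of $R$ are treated, except with probability $e^{-cN}$. Applying (F1) to the fresh edges gives
$$\mathbb E[\mathbb I_{\mathcal G^c}a_{xy}]\le\Pr(\mathcal G^c,\ \pi_i(T)=x,\ \pi_j(T)=y)\le\frac Cd\Pr(\mathcal G^c)+e^{-cN}=o(1/d).$$

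*Step 3: Fourier inversion.* For $\xi\in[-\pi,\pi]^2$, let
$$\psi(\xi)=\mathbb E\big[\sigma_i\sigma_je^{\iota(\xi_1\pi_i(T)+\xi_2\pi_j(T))}\mid\mathcal F\big].$$
Then $a_{xy}\le\int|\psi(\xi)|\,d\xi$. Put $X_l=\pi_l(T)-\pi_l(\tilde T)$. Since $T$ and $\tilde T$ are independent copies given $\mathcal F$,
$$\chi(\xi):=\mathbb E\big[\mathbb I_{\mathcal G}|\psi(\xi)|^2\big]=\mathbb E\big[\mathbb I_{\mathcal G}\,\sigma_i\tilde\sigma_i\sigma_j\tilde\sigma_j\,e^{\iota(\xi_1X_i+\xi_2X_j)}\big].$$
Integrating over the fresh edges, (F1) and the choice of $\mathcal G$ give
$$\chi(\xi)\le e^{-cd\|\xi\|^2}+e^{-\eta N}. \tag{4}$$

Now fix $u\in\mathbb R^2$. Multiply the averages in Lemma 4, for $V^-$, at $u_1$ and $u_2$. The product is bounded and tends to zero in probability. The units outside $V^-$ are exchangeable and include $i$ and $j$, so the expectation of the product is $\chi(u/\sqrt d)+o(1)$. Hence $\chi(u/\sqrt d)\to0$.

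By Cauchy–Schwarz,
$$d\,\mathbb E[\mathbb I_{\mathcal G}a_{xy}]\le\int_{[-\pi\sqrt d,\,\pi\sqrt d]^2}\chi(u/\sqrt d)^{1/2}\,du.$$
The second term in (4) contributes at most $Cde^{-\eta N/2}$. The rest tends to zero by dominated convergence. This proves (3). ∎

### Proof of Theorem 3

*Part (i).* Let $k=|\mathcal S(T)|$, and write $\langle\cdot\rangle$ for averages over $\mathcal S(T)$. Draw $T',T''$ independently and uniformly from $\mathcal T(T)$. By Lemma 2, the averages of $\sigma,\sigma',\sigma''$ are $O_p(k^{-1/2})$. By Theorem 2, the averages of their pairwise products are $o_p(1)$.

The variables $\varepsilon_i=\varepsilon_i(\pi_i(T))$ are independent standard normals, independent of $(A,T,T',T'')$. Put $y_i=e^{\theta\sigma_i}\varepsilon_i$ and $\Delta=(\tau-\tau')/2$. Up to a common constant, $r_i=y_i+\Delta\sigma_i$. The observed statistic does not depend on $\Delta$, and
$$Z:=\sqrt{k/8}\,z(T,\tau')=\theta\sqrt{2k}+\sqrt{k/2}\,\langle\sigma(\varepsilon^2-1)\rangle+o_p(1)\ \Rightarrow\ N(h\sqrt{1-\gamma},1).$$

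In the reference arm $\sigma'_i=\pm1$, the variance of $r$ is
$$\omega^{yy}_\pm+2\Delta\omega^{y\sigma}_\pm+\Delta^2\omega^{\sigma\sigma}_\pm,$$
where the coefficients are empirical covariances within that arm. They tend in probability to $1$, $0$ and $1$. The mean of a vector $x$ in that arm is $(\langle x\rangle\pm\langle\sigma'x\rangle)/(1\pm\langle\sigma'\rangle)$. Using this formula and $\theta\sqrt k\langle\sigma\sigma'\rangle=o_p(1)$, we obtain
$$\sqrt k(\omega_+^{yy}-\omega_-^{yy})=G_1+o_p(1),\qquad G_1=2\sqrt k\,\langle\sigma'(\varepsilon^2-1)\rangle,$$
$$\sqrt k(\omega_+^{y\sigma}-\omega_-^{y\sigma})=G_2+o_p(1),\qquad G_2=2\sqrt k\,\langle\sigma'\sigma\varepsilon\rangle.$$
The two arm means of $\sigma$ have sum $O_p(k^{-1/2})$ and difference $o_p(1)$. Thus $\sqrt k(\omega_+^{\sigma\sigma}-\omega_-^{\sigma\sigma})=o_p(1)$. Dividing both variances by $1+\Delta^2$ gives, uniformly in $\Delta\in\mathbb R$,
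$$\sqrt{k/8}\,z(T',\tau')=\frac{G_1+2\Delta G_2}{\sqrt8\,(1+\Delta^2)}+o_p(1). \tag{5}$$

Apply the Lyapunov central limit theorem given the network and the assignments. Since $\langle\sigma'\sigma''\rangle=o_p(1)$, the vector $G=(G_1,G_2)$ and its counterpart for $T''$ converge jointly to independent copies of $\nu=N(0,\operatorname{diag}(8,4))$. For bounded continuous $f$, the first two moments of $\mathbb E[f(G)\mid\text{data}]$ therefore tend to $\int f\,d\nu$ and its square. So the conditional law of $G$ converges weakly to $\nu$ in probability; this is the argument of Hoeffding (1952).

The linear maps in (5) are uniformly Lipschitz. Uniformly in $\Delta$, the reference distribution is therefore within $o_p(1)$, in bounded-Lipschitz distance, of a centered normal law with variance
$$\frac{1+2\Delta^2}{(1+\Delta^2)^2}\le1.$$
Equality holds at $\Delta=0$, and $z_\alpha>0$. Hence, for each $\delta>0$, w.h.p. the test rejects if $Z>z_\alpha+\delta$ and accepts if $Z<z_\alpha-\delta$. This proves (i).

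*Part (ii).* Fix any $\gamma>0$. Call $t$ *regular* if the conclusion of Theorem 1 holds at $t$ and at most $(1+\gamma)Nq$ units have $\pi_i(t)\in\Pi_0$. By Theorem 1 and Lemma 2(i) with $V=[N]$, the assignment $T$ is regular w.h.p. We may therefore condition on values of $(A,\mathcal C)$ for which $\mathcal T$ contains a regular assignment $t^0$. The bounds below hold along every sequence of such values, and hence uniformly.

Suppose first that $|\mathcal U|\le(1+\gamma)n^*$. Compare (1) with the model $\theta=0$, which satisfies $H_0$. The conditional law of $T$ is the same in both. Adding independent observations cannot lower the best power, so we may pad the sample to size $\lfloor(1+\gamma)n^*\rfloor$. With $y_i=Y_i-\tau T_i$, the log likelihood ratio under the null is
$$\theta\sum_i\sigma_i(y_i^2-1)-\theta^2\sum_iy_i^2+o_p(1)\ \Rightarrow\ N(-b^2/2,\,b^2),\qquad b=h\sqrt{1+\gamma}.$$
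By the Neyman–Pearson lemma and Le Cam's third lemma, the conditional power is at most $\Phi(b-z_\alpha)+o(1)$.

Suppose instead that $|\mathcal U|>(1+\gamma)n^*$. Regularity forces $n^*=m$, and every member of $\mathcal T$ is within $N\log^3d/d$ of $t^0$. The potential outcomes
$$Y_i(a,x)=\tau a+e^{\theta(2t^0_i-1)}\varepsilon_i(x)$$
satisfy $H_0$, so under them the conditional rejection probability is at most $\alpha$. Given $T$, the law of the observed outcomes differs from that under (1) only where $T_i\ne t_i^0$. The Kullback–Leibler divergence is at most $C\theta^2N\log^3d/d=O(\log^4d/d)$. By Pinsker's inequality, the conditional power is at most $\alpha+o(1)$.

Averaging over $(A,\mathcal C)$ and letting $\gamma\downarrow0$ proves the bound for conditional tests.

Finally, let $Nq\le m$. Set $\theta=0$ only at exposures in $\Pi_0$, and keep (1) elsewhere. This satisfies $H_0$. The likelihood ratio of the full data involves $(1+o_p(1))Nq$ units, so the first calculation applies to every test with $b=h$. ∎

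### Proof of Theorem 4

Write $A(W,F)=\sum_{i\in W,\,j\in F}A_{ij}$. W.h.p. the network has three properties.

(a) Any two distinct units have at most six common neighbors.

(b) Every set $F$ satisfies $\sum_{i\in F}d_i\le2d|F|+N$.

(c) If $W\subset F$ and $|W|\ge N/\sqrt d$, then $A(W,F)\ge\rho|W||F|/5$.

Property (a) fails with probability at most $N^2(d^2/N)^7\to0$. Property (b) follows from $\mathbb E(d_i-2d)_+\to0$ and Markov's inequality. For (c), let $|F|=f$. At least $|W|(f-1)/2$ distinct pairs contribute, so Chernoff's bound gives failure probability at most $e^{-\sqrt d(f-1)/16}$. There are at most $(2eN/f)^f\le(2e\sqrt d)^f$ choices of $(W,F)$, and the sum over $f\ge N/\sqrt d$ tends to zero.

Fix such a network. Let $v=T-T'$ and $X=Av$, and write $i\sim j$ for adjacency. Given $j$ and $T_{-j}$, superscripts $+$ and $-$ denote quantities at $T_j=1$ and $T_j=0$, coupled as in Definition 2. Let $D=\{l\ne j:v_l^+\ne v_l^-\}$, so that $\mathbb E|D|\le L$.

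Call a neighbor of $j$ *exceptional* if it has a neighbor in $D$. By (a), there are at most $6|D|$ of these. Since $v_j^+\ge0\ge v_j^-$, every other neighbor $i$ of $j$ satisfies
$$X_i^+-X_i^-=|v_j^+|+|v_j^-|. \tag{6}$$

*Part (i).* Let $j\in U$ have $d_j^U$ neighbors in $U$. If either $v_j^+$ or $v_j^-$ is nonzero, (6) shows that all of these neighbors are exceptional. Hence $d_j^U\Pr(j\in F)\le6L$, which gives
$$\Pr(j\in F)\le\frac{1+6L}{1+d_j^U}.$$
The Caro–Wei inequality (see Alon and Spencer, 2016), applied to the subgraph on $U$, gives $\sum_{j\in U}(1+d_j^U)^{-1}\le\operatorname{ind}(A)$. Summing over $j$ proves (i).

*Part (ii).* We adapt the usual bound on the total influence of a monotone Boolean function (O'Donnell, 2014), with (6) supplying the monotonicity. Let $W=F\cap\mathcal U(T,T')$, $s=N\sqrt{(1+L)/d}$ and $Q=A\sigma$. Let $\phi(x)$ be $x/\sqrt d$ truncated to $[-1,1]$. With $\operatorname{sgn}(0)=0$, define
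$$g_i=\operatorname{sgn}(X_i)-\phi(Q_i),\qquad w_i=\frac{\mathbb I\{i\in F\}}{|F|+s},\qquad b_{ij}=|v_j|\,\mathbb I\{X_i=0\}-\frac1{\sqrt d}.$$
Since $g_iQ_i\le\sqrt d$ and $\sum_iw_i\le1$,
$$\sqrt d\ \ge\ \mathbb E\sum_iw_ig_iQ_i=\frac12\sum_j\mathbb E\sum_{i\sim j}\big(w_i^+g_i^+-w_i^-g_i^-\big). \tag{7}$$

For $i\sim j$ we have $Q_i^+-Q_i^-=2$. If $i$ is not exceptional, (6) gives $g_i^+-g_i^-\ge b_{ij}^++b_{ij}^-$. If $i$ is exceptional, the same inequality holds with $2$ subtracted from the right side, as one checks according to whether neither, one or both of $X_i^\pm$ vanish.

We also have $|g_i|\le2$, $|b_{ij}|\le1$, $w_i\le1/s$ and
$$\sum_i|w_i^+-w_i^-|\le\frac{2|F^+\triangle F^-|}{s}\le\frac{2(|D|+1)}s.$$
Write $w_i^+g_i^+-w_i^-g_i^-=w_i^+(g_i^+-g_i^-)+(w_i^+-w_i^-)g_i^-$. The preceding bounds give
$$\sum_{i\sim j}\big(w_i^+g_i^+-w_i^-g_i^-\big)\ge\sum_{i\sim j}\big(w_i^+b_{ij}^++w_i^-b_{ij}^-\big)-\frac{6(|D|+1)+12|D|}{s}.$$

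Substitute this into (7). By (b), $\sum_iw_id_i\le2d$, and therefore
$$\mathbb E\frac{A(W,F)}{|F|+s}\le\sqrt d+\frac1{\sqrt d}\,\mathbb E\sum_iw_id_i+\frac{9N(1+L)}s\le12\sqrt{(1+L)d}.$$
When $|W|\ge s$, property (c) shows that the ratio on the left is at least $\rho|W|/10$. Consequently,
$$\mathbb E|W|\le s+\frac{120\sqrt{(1+L)d}}{\rho}=121s.\qquad∎$$
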